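\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\D{\mathbf D}
\def\V{\mathbf V}
\def\cL{\mathcal L}
\def\cU{\mathcal U}
\def\cE{\mathcal E}
\def\tpsi{\widetilde\psi}
\def\Id{\mathrm{Id}}
\def\Var{\mathrm{Var}}
\def\var{\mathrm{var}}
\def\trans{^{\scriptscriptstyle\sf T}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Two Numbers per View: Local Asymptotic Sufficiency of Edge Sums for Additive Distances under Block Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many two-sample tests see the data only through one or several distance matrices, or views. We determine how much these matrices can reveal to \emph{any} test under local alternatives. Each of the $N$ observations consists of $d$ independent blocks of coordinates of fixed size, with laws close to one fixed density, and each of a fixed number $S$ of views is a sum over the blocks. We impose second-moment, regularity and non-degeneracy conditions that admit Manhattan, $\ell_s$ and moment-based distances. For comparable sample sizes and $N=o(d)$, we prove that the log-likelihood ratio of all $SN(N-1)/2$ distances is asymptotically linear in $2S$ edge sums. These are the sums that the multi-view aggregated two-sample test (MATES) of Cai, Fei and Zhou uses on the complete graph. Local means, roughly, that each block is perturbed by $o(1/N)$, which includes the parametric scale $(Nd)^{-1/2}$. In this regime the power envelope of all distance-based tests is explicit, complete-graph MATES is consistent whenever any such test is, and $S$ views retain exactly $S$ score directions. The expansion can fail for perturbations of order $1/N$, and it can fail at the parametric scale when $N$ is of order $d$. The proof rests on an approximate Gaussian integration by parts formula that holds for $N=o(d)$, although the distance matrices need not be approximately Gaussian beyond $N=d^{1/3}$.
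\end{abstract}

\section{Introduction}\label{sec:intro}

In the two-sample problem, one observes $m$ draws from one population and $n$ draws from another, and must decide whether the populations are the same. For high-dimensional data, a large share of the available tests begin by computing the distances among the $N=m+n$ pooled observations. They include graph-based tests \citep{fr79,cf17}, the energy test \citep{sr13}, tests with radial kernels \citep{gretton12,sc24,cb25}, and tests based on graph-induced ranks \citep{zc23}.

\citet{cfz24} observed that many such tests have almost no power when the populations differ in a higher-order moment. Their remedy, MATES, uses $S$ dissimilarities, called views. It builds a weighted graph from each view, records the two within-sample edge sums of each graph, and combines the resulting $2S$ numbers in a Mahalanobis statistic. They derive its null limit, show large gains in simulations, and leave the optimal choice of views, graphs and weights open. Behind that choice lie two basic questions. When a distance-based test fails, is the information absent from the distances, or was it lost by the statistic? And how much is lost by reducing $SN(N-1)/2$ distances to $2S$ sums?

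Existing power analyses concern specified statistics. Following \citet{hall05}, \citet{zs21} and \citet{cz21} identify what energy and kernel statistics detect when the dimension is large. \citet{yz23} and \citet{gs23} relate the moments detected by the maximum mean discrepancy to the growth of the sample size. \citet{bhat19} and \citet{kanekar25} obtain the local power of graph-based tests in fixed dimension, and \citet{chen26} studies how dimension affects nearest-neighbor tests of scale. A bound for all tests requires the likelihood of the distance matrices themselves. A central limit theorem for the whole matrix cannot supply it over the full range. Even for normal data, the Gram matrix in dimension $d$ is close in total variation to a Gaussian matrix only when $N=o(d^{1/3})$ \citep{jl15,bder16}; see \citet{bg18} for log-concave entries.

In this paper, we obtain this likelihood for all $N=o(d)$ under local alternatives. We assume that the data consist of $d$ independent blocks of coordinates and that the views are additive over the blocks. To illustrate the answer, let the coordinates be independent standard normal variables, and perturb their variance, skewness or kurtosis in one sample at the scale $(Nd)^{-1/2}$. Table~\ref{tab:example} gives the Pitman efficiency of the \emph{best possible} test based on the listed distance matrices, relative to the best test based on the raw data. For kurtosis, no graph, kernel or ranking can extract anything from the Euclidean distances, or more than about $2\%$ of the information from the Manhattan distances. The two matrices together retain $92\%$, and edge sums recover all of what they retain.

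\begin{table}[htbp]
\centering
\caption{Largest efficiency attainable from given distance matrices, for standard normal coordinates and $N=o(d)$. The values are computed from Corollary~\ref{cor:pitman}.}
\label{tab:example}
\begin{tabular}{lccccc}
\toprule
Score direction & $\ell_1$ & $\ell_2$ & $\ell_4$ & $\ell_1$ and $\ell_2$ & $\ell_2$ and $\ell_4$\\
\midrule
Variance, $x^2-1$ & 0.978 & 1 & 0.923 & 1 & 1\\
Skewness, $x^3-3x$ & 0 & 0 & 0 & 0 & 0\\
Kurtosis, $x^4-6x^2+3$ & 0.020 & 0 & 0.077 & 0.922 & 1\\
\bottomrule
\end{tabular}
\end{table}

Our results hold for fixed $S$ under Conditions (1)--(3) of Section~\ref{sec:method}. For $N=o(d)$ and local alternatives, Theorem~\ref{thm:main} shows that the $2S$ complete-graph edge sums are asymptotically sufficient for the $S$ distance matrices. One explicit number $\rho$ then gives both the power envelope of all distance-based tests and the noncentrality of complete-graph MATES. At the parametric scale, each view contributes exactly one score direction (Corollary~\ref{cor:pitman}). Theorem~\ref{thm:boundary} gives the detection boundary in the remaining directions, under a fourth-moment condition and two non-degeneracy conditions, and shows where sufficiency breaks down.

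The main tool is an approximate Gaussian integration by parts formula (Theorem~\ref{thm:ibp}). Vector fields have been used to control the Fisher information or smoothness of a sum by \citet{abbn04}, \citet{bc16} and \citet{bg18}. The usual construction differentiates the inverse of a random matrix, which is discontinuous for the Manhattan distance. We replace the inverse by a series of leave-one-out terms of increasing Hoeffding degree, and show that the series decays geometrically once $N/d$ is small. We also use the convolution expansion of \citet{berg51}. The general question of when local asymptotic normality survives a loss of information goes back to \citet{ly88}.

Section~\ref{sec:method} describes the model. Section~\ref{sec:perf} states the results on testing, and Section~\ref{sec:theory} states the underlying results on distance matrices. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

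\section{Method}\label{sec:method}

Write the pooled observations as $(Z_{i1},\ldots,Z_{id})$, $i=1,\ldots,N$, with the first $m$ forming the first sample. Each block $Z_{ir}$ lies in an open box $\Omega\subseteq\RR^q$, possibly unbounded. The block size $q$ is fixed, and $q=1$ corresponds to independent coordinates. We call $(Z_{ir})_{r\le d}$ the $i$th \emph{row} and $(Z_{ir})_{i\le N}$ the $r$th \emph{column}. In the two-sample results, $N\to\infty$ and $m/N\to p\in(0,1)$. The Euclidean or Frobenius norm is $|\cdot|$, the $L^2$ norm is $\|\cdot\|_2$, and $\cL$ denotes a law. We put $\|\nu\|_{\var}=\sup_{|\varphi|\le1}|\int\varphi\,d\nu|$, so that $\frac12\|P-Q\|_{\var}$ is the total variation distance.

\textbf{Views.} Let $\psi:\Omega^2\to\RR^S$ be measurable and symmetric. The observed array is
\[
\D=(D_{ij})_{i<j},\qquad D_{ij}=\sum_{r=1}^d\psi(Z_{ir},Z_{jr})\in\RR^S .
\]
A \emph{distance-based test} is any possibly randomized function of $\D$. Since $\D$ is indexed by the observations, such a test knows the sample labels.

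Fix a reference law $F$ on $\Omega$, and let $Z,Z'$ be independent with law $F$. Define
\begin{gather*}
\mu=\EE\psi(Z,Z'),\qquad g(x)=\EE\psi(x,Z)-\mu,\qquad \tpsi(x,y)=\psi(x,y)-g(x)-g(y)-\mu,\\
\Sigma_1=\EE\, g(Z)g(Z)\trans,\qquad \Sigma_2=\EE\,\tpsi(Z,Z')\tpsi(Z,Z')\trans,\qquad \Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2).
\end{gather*}
We use the following conditions.
\begin{enumerate}[label=(\arabic*)]
\item $F$ has a density $f$ that is positive and locally Lipschitz on $\Omega$.
\item $\EE|\psi(Z,Z')|^2<\infty$, and $\Sigma_1$ and $\Sigma_2$ are positive-definite.
\item Each $\psi(\cdot,y)$ is locally Lipschitz. Its Jacobian has a jointly measurable version $\dot\psi(x,y)\in\RR^{S\times q}$ with the following property. For every compact box $I\subset\Omega$, the supremum of $|\dot\psi(\cdot,y)|$ on $I$ and the variation of $\dot\psi(\cdot,y)$ along any axis-parallel segment of $I$ are at most $B_I(y)$, where $\EE B_I(Z)^2<\infty$.
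\end{enumerate}

\begin{remark}\label{rem:views}
\citet{cfz24} propose the moment views $|x^s-y^s|$, $s=1,\ldots,S$, and the $\ell_s$ distances. An $\ell_s$ distance carries the same information as the additive view $|x-y|^s$; we take distinct exponents $s\ge1$. For $q>1$, these expressions are summed over the coordinates of a block. Under (1), each of the two families satisfies (2) and (3) if $\Omega$ is unbounded and $F$ has a finite moment of twice the largest exponent. Condition (3) is immediate. The components of $g$ grow at distinct rates, so $\Sigma_1$ is nonsingular. If $c\trans\tpsi=0$, then $c\trans\psi(x,y)$ has the form $G(x)+G(y)$ and vanishes on the diagonal. It therefore vanishes identically, so $c\trans g=0$ and $c=0$.
\end{remark}

\textbf{Local Arrays.} Let $(Z^\circ_{ir})$ have independent entries with law $F$, and let $\D^\circ$ be its array of distances. Consider a sequence of arrays $(Z_{ir})$ with independent columns. Let $h_r^2$ be the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the law of the $r$th column and $F^{\otimes N}$. We call the sequence \emph{local} if each column can be coupled with the corresponding reference column so that
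\begin{equation}\label{eq:local}
\frac1d\sum_{r=1}^d\big(Nh_r^2+t_r^2\big)\to0,\qquad\text{where}\quad
t_r^2=\sum_{i<j}\EE\big|\psi(Z_{ir},Z_{jr})-\psi(Z^\circ_{ir},Z^\circ_{jr})\big|^2 .
\end{equation}
For independent entries, this asks for a root-mean-square perturbation of size $o(1/N)$, both in Hellinger distance and in its effect on $\psi$. It does not require the raw data to be contiguous to the reference array.

For concrete examples, let $\cU=\{-\mathrm{div}(\phi)/f:\phi\in C_c^\infty(\Omega;\RR^q)\}$. Its elements are bounded and have mean zero under $F$. A function orthogonal to $\cU$ has zero distributional gradient, so $\cU$ is dense in the space $L_0^2(F)$ of centered square-integrable functions.

\begin{lemma}\label{lem:local}
Assume (1)--(3). Fix $u,v\in\cU$, let $e_1,\ldots,e_N\in[-1,1]$, and let $\xi_1,\ldots,\xi_d$ be independent uniform signs. Given the signs, let the $Z_{ir}$ be independent with laws $\{1+e_i(\delta u+\delta'\xi_rv)\}F$. If $N^2\delta^2+N^3\delta'^4\to0$, the arrays are local.
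\end{lemma}

\textbf{Hypotheses.} Under the alternative, the two populations are $\bigotimes_rF_r$ and $\bigotimes_rG_r$. Under its \emph{pooled null}, both are $\bigotimes_rM_r$, where $M_r=(mF_r+nG_r)/N$. The pairs $(F_r,G_r)$ may also be drawn at random, independently over $r$, provided that $M_r$ is nonrandom. Power is then averaged over this draw. We call the alternative local if both it and its pooled null give local arrays. A test has \emph{asymptotic level} $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ along every local sequence of such nulls. Every level-$\alpha$ permutation test qualifies.

With $N_0=mn/N$ and $\Delta_r=F_r-G_r$, define
\begin{equation}\label{eq:theta}
\theta_1=\sqrt{\frac{N_0}{d}}\sum_{r=1}^d\EE\iint\psi\,d\Delta_r\,dM_r,\qquad
\theta_2=\frac{N_0}{\sqrt{2d}}\sum_{r=1}^d\EE\iint\psi\,d\Delta_r\,d\Delta_r .
\end{equation}
Put $\theta=(\theta_1,\theta_2)\in\RR^{2S}$ and $\rho_N^2=\theta\trans\Sigma^{-1}\theta$.

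\textbf{Edge Sums.} Let $a_i=n/N$ for $i\le m$ and $a_i=-m/N$ otherwise. Define
\[
b_{ij}=a_ia_j+\frac{(n-m)(a_i+a_j)}{N(N-2)}+\frac{mn}{N^2(N-1)} .
\]
Then $\sum_{j\ne i}b_{ij}=0$ for every $i$, and $|b|^2=\sum_{i<j}b_{ij}^2\sim N_0^2/2$. Let $\V=(V_1,V_2)\in\RR^{2S}$, where
\[
V_1=\frac{\sum_{i<j}(a_i+a_j)D_{ij}}{(N-2)\sqrt{N_0d}},\qquad
V_2=\frac{\sum_{i<j}b_{ij}D_{ij}}{|b|\sqrt d}.
\]
We write $T_S$ for the MATES statistic when each view uses the complete graph with similarity weights, that is, a constant minus the dissimilarity. As verified in Supplementary~\ref{sup:main}, $V_1$ and $V_2$ are multiples of the vectors $\mathbf v_{\rm diff}$ and $\mathbf v_w$ of \citet{cfz24}. Their Theorem 2 therefore gives
\begin{equation}\label{eq:TS}
T_S=V_1\trans\widehat\Sigma_1^{-1}V_1+V_2\trans\widehat\Sigma_2^{-1}V_2 ,
\end{equation}
where $\widehat\Sigma_k$ is the covariance of $V_k$ under random permutation of the labels.

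\section{Performance Analysis}\label{sec:perf}

In this section, we compare the edge sums with every other use of the same distances. Let $P_1$ and $P_0$ be the laws of $\D$ under the alternative and its pooled null. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

\begin{theorem}\label{thm:main}
Assume (1)--(3) and $N=o(d)$, and consider local alternatives with $\rho_N\to\rho\in[0,\infty]$. Under $P_0$, we have $\V\to N(0,\Sigma)$ and $T_S\to\chi^2_{2S}$ in distribution. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\rho<\infty$, then $P_1$ and $P_0$ are mutually contiguous, and
\begin{equation}\label{eq:LAN}
\log\frac{dP_1}{dP_0}(\D)=\theta\trans\Sigma^{-1}\V-\tfrac12\,\theta\trans\Sigma^{-1}\theta+o_{P_0}(1).
\end{equation}
For every distance-based test $\varphi$, the test $\EE_{P_0}(\varphi\mid\V)$ has the same size and, up to $o(1)$, the same power.
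\item Every distance-based test of asymptotic level $\alpha$ has power at most $\Phi(\rho-z_\alpha)+o(1)$. For $0<\rho<\infty$, rejecting when $\theta\trans\Sigma^{-1}\V>\rho_Nz_\alpha$ attains this bound.
\item Under $P_1$, $T_S$ converges in distribution to the noncentral law $\chi^2_{2S}(\rho^2)$ if $\rho<\infty$, and tends to infinity in probability if $\rho=\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Supplementary~\ref{sup:main}. The test in (ii) depends on the alternative, whereas $T_S$ needs no knowledge of $\theta$ or $F$. By passing to subsequences, (ii) and (iii) show that complete-graph MATES is consistent against a local alternative whenever any test based on the same views is. The same holds for having limiting power above $\alpha$.

We next compute $\rho$ for two patterns of difference. Let $\Pi_1$ be the orthogonal projection in $L^2(F)$ onto the span of the components of $g$. Let $\Pi_2$ be the projection in $L^2(F\otimes F)$ onto the span of the components of $\tpsi$.

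\begin{corollary}\label{cor:pitman}
Assume (1)--(3) and $N=o(d)$, and fix $c>0$. In each of the following cases, the largest limiting power of a distance-based test of asymptotic level $\alpha$ is $\Phi(\rho-z_\alpha)$, and $T_S\to\chi^2_{2S}(\rho^2)$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Common difference.} The populations are $F^{\otimes d}$ and $F_{(t)}^{\otimes d}$ with $t=c/\sqrt{N_0d}$. Here $F_{(t)}$ is a family of laws on $\Omega$ that is differentiable in quadratic mean at $F_{(0)}=F$, with score $u\in L_0^2(F)$. Then $\rho=c\|\Pi_1u\|_2$.
\item \emph{Difference with random signs.} Given independent uniform signs $\xi_r$, the $Z_{ir}$ are independent with laws $(1+a_i\delta'\xi_rv)F$, where $v\in\cU$ and $\delta'^2=c\sqrt2/(N_0\sqrt d)$. Then $\rho=c\|\Pi_2(v\otimes v)\|_2$.
\end{enumerate}
\end{corollary}

In (i), the classical envelope for the raw data has $\rho=c\|u\|_2$ \citep{vdv98}. The efficiency of the views in the direction $u\neq0$ is therefore
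\[
e(u)=\|\Pi_1u\|_2^2/\|u\|_2^2 .
\]
Since $\Pi_1$ has rank $S$, the efficiencies sum to exactly $S$ over any orthonormal basis of $L_0^2(F)$. Every score space of dimension $S+1$ contains a direction in which all distance-based tests are powerless at this scale. Thus at least four views are needed to be sensitive to every combination of the scores for mean, variance, skewness and kurtosis. Additional graphs or bandwidths built on the same views add no direction.

Four views need not be the right four, as the next result shows.

\begin{corollary}\label{cor:moment}
Let $q=1$, let $F$ satisfy (1), and suppose that $\EE e^{\kappa|Z|}<\infty$ for some $\kappa>0$. Let $e_S(u)$ be the efficiency of the moment views $|x^s-y^s|$, $s\le S$, for a nonzero $u\in L_0^2(F)$.
\begin{enumerate}[label=(\roman*)]
\item If $\Omega=(0,\infty)$, then $e_S(u)\to1$ as $S\to\infty$.
\item If $\Omega=\RR$ and $F$ is symmetric about zero, then $e_S(u)\to1$ for even $u$, whereas $e_S(u)=0$ for odd $u$ and every $S$.
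\end{enumerate}
\end{corollary}

In particular, for data symmetric about zero, the third moment view does not detect skewness at the parametric scale. We finally determine how large a difference must be in a direction that the views miss.

\begin{theorem}\label{thm:boundary}
Assume (1)--(3) and $\EE|\psi(Z,Z')|^4<\infty$. Let $u\in\cU$ satisfy
\[
\Pi_1u=0,\qquad \Pi_2(u\otimes u)\ne0,\qquad \EE\big\{|\tpsi(Z,Z')|^2u(Z)\big\}\ne0 .
\]
Let the $Z_{ir}$ be independent with laws $(1+a_i\delta u)F$, where $0<\delta\to0$, and put
\[
\delta_*=\min\{N^{-1/2}d^{-1/4},\,N^{-1}\}.
\]
If $N=o(d)$ and $\delta=o(\delta_*)$, then $\|P_1-P_0\|_{\var}\to0$. If $N=O(d)$, then $\frac12\|P_1-P_0\|_{\var}\ge1-C(\delta_*/\delta)^2$ for large $N$, where $C$ does not depend on $\delta$.
\end{theorem}

\begin{remark}\label{rem:sharp}
For the Manhattan view and the uniform law on $(0,1)$, we have $g(x)=x^2-x+\frac16$ and $\EE\tpsi(x,Z)^2=\frac4{45}-\frac43x^2(1-x)^2$. Also, $\EE\{\tpsi(Z,Z')u(Z)u(Z')\}=-2\int_0^1(\int_0^xu)^2dx$ for centered $u$. Since $\cU$ is dense, a direction $u$ as in Theorem~\ref{thm:boundary} exists. Suppose that $N/\sqrt d\to\infty$, $N=O(d)$, and $\delta=c/N$ with $c$ large. Then $\rho_N\to0$, but $P_1$ and $P_0$ remain well separated. Hence \eqref{eq:LAN} does not extend to perturbations of order $1/N$. In particular, it can fail at the parametric scale when $N$ is of order $d$.
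\end{remark}

\section{Theoretical Properties}\label{sec:theory}

The results of this section do not involve sample labels and hold for any $N\ge2$. Arrays $w=(w_{ij})_{i<j}$ with entries in $\RR^S$ are extended by symmetry and carry the inner product $\langle w,w'\rangle=\sum_{i<j}w_{ij}\trans w'_{ij}$. The covariance operator of $\D^\circ$ maps an array $\lambda$ to the array
\begin{equation}\label{eq:cov}
w_{ij}=d\,\Sigma_1(\lambda_{i\cdot}+\lambda_{j\cdot})+d\,\Sigma_2\lambda_{ij},\qquad \lambda_{i\cdot}=\sum_{j\ne i}\lambda_{ij}.
\end{equation}
It is invertible by (2). For $w$ and $\lambda$ related by \eqref{eq:cov}, put $\Lambda_w(x)=\langle\lambda,x-\EE\D^\circ\rangle$ and
\begin{equation}\label{eq:norm}
|w|_d^2=\Var\,\Lambda_w(\D^\circ)=d\sum_i\lambda_{i\cdot}\trans\Sigma_1\lambda_{i\cdot}+d\sum_{i<j}\lambda_{ij}\trans\Sigma_2\lambda_{ij}.
\end{equation}
This is the squared Mahalanobis norm of $w$. In particular, $|w|_d\le C|w|/\sqrt d$ and $|\lambda|\le C|w|_d/\sqrt d$.

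\begin{theorem}\label{thm:ibp}
Assume (1)--(3). For every $\varepsilon>0$ there are $\kappa_\varepsilon,c_\varepsilon>0$ such that the following holds whenever $d\ge\kappa_\varepsilon N$. For every array $w$ and every bounded $C^1$ function $\varphi$ with bounded gradient,
\[
\Big|\EE\langle\nabla\varphi(\D^\circ),w\rangle-\EE\{\varphi(\D^\circ)\Lambda_w(\D^\circ)\}\Big|
\le|w|_d\Big(\varepsilon\|\varphi(\D^\circ)\|_2+e^{-c_\varepsilon d}\sup|\nabla\varphi|\Big).
\]
\end{theorem}

For a Gaussian array, the left side would be zero. Integrating the formula shows that $\D^\circ$ responds to a shift as a Gaussian array does.

\begin{theorem}\label{thm:shift}
Assume (1)--(3). There are constants $\kappa_0$ and $C$ such that, for $d\ge\kappa_0N$ and every array $w$,
\begin{equation}\label{eq:shift}
\|\cL(\D^\circ+w)-\cL(\D^\circ)\|_{\var}\le3|w|_d+C/d .
\end{equation}
If $N/d\to0$ and $|w|_d=O(1)$, the two laws are mutually contiguous, and their log-likelihood ratio at $\D^\circ$ is $\Lambda_w(\D^\circ)-\frac12|w|_d^2+o_P(1)$.
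\end{theorem}

The last ingredient is that a local change in the data acts on the distances as a pure shift.

\begin{theorem}\label{thm:reduce}
Assume (1)--(3) and $N/d\to0$. For every local sequence of arrays,
\[
\|\cL(\D-\EE\D)-\cL(\D^\circ-\EE\D^\circ)\|_{\var}\to0 .
\]
\end{theorem}

The proofs of these three theorems are given in Supplementary~\ref{sup:ibp}--\ref{sup:reduce}.

\section{Discussion}\label{sec:disc}

A multi-view test involves three choices: dissimilarities, graphs and weights. In the regime studied here, the dissimilarities determine the available information through $g$ and $\tpsi$, and the complete graph with linear weights preserves all of it. Selecting views thus becomes the problem of making the span of $g$ approximate the scores of interest. Because Theorems~\ref{thm:shift} and~\ref{thm:reduce} allow arbitrary mean arrays, they also give the likelihood ratio for several samples or for a change at a given time.

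We have assumed a fixed number of views and independence between blocks, and the results do not cover serial or factor dependence. The envelope applies to tests on sparse graphs, including the nearest-neighbor graphs used in the simulations of \citet{cfz24}, but we have not computed how far below it they lie. For perturbations of order $1/N$, the proof of Theorem~\ref{thm:boundary} shows that the spread of the distances becomes informative. Identifying the limit experiment at that scale is a natural next step.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

Constants $C$ may depend on $F$, $\psi$ and the fixed auxiliary functions, but not on $N$ or $d$. In \ref{sup:ibp} and \ref{sup:shift} only the reference array appears, and we omit the superscript $\circ$.

\section{Proof of Theorem~\ref{thm:ibp}}\label{sup:ibp}

We use the orthogonal decomposition of a function of independent objects into components indexed by sets of objects \citep{hoeffding48,es81}. A function has \emph{pure degree} $k$ if only sets of size $k$ occur. Let $\EE_r$ integrate out the $r$th object. If $\EE_rU_r=0$ for each $r$, and only sets of size at most $k$ occur in the $U_r$, then
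\begin{equation}\label{eq:hoeff}
\Big\|\sum_rU_r\Big\|_2^2\le k\sum_r\|U_r\|_2^2 .
\end{equation}
Indeed, $U_r$ contributes only to sets containing $r$, so the Cauchy--Schwarz inequality applies to each component with at most $k$ terms. Unless stated otherwise, the objects are the $d$ columns. For $R$ of pure degree $k$,
\begin{equation}\label{eq:pure}
\sum_r\EE_rR=(d-k)R,\qquad\sum_r\|R-\EE_rR\|_2^2=k\|R\|_2^2 .
\end{equation}

\textbf{Step 1: dual functions.} Fix $\varepsilon_0>0$. The set $\cU$ is dense in $L_0^2(F)$. Hence the space $\cU\otimes\cU$ of finite sums of products is dense among kernels that are centered in each argument. We can therefore choose $u\in\cU^S$ and $U\in(\cU\otimes\cU)^S$ such that
\begin{equation}\label{eq:dual}
\EE\,gu\trans=\EE\,\tpsi U\trans=\Id,\qquad\|\Sigma_1u-g\|_2\le\varepsilon_0,\qquad\|\Sigma_2U-\tpsi\|_2\le\varepsilon_0 .
\end{equation}
To do so, approximate $\Sigma_1^{-1}g$ and $\Sigma_2^{-1}\tpsi$, and multiply by matrices close to the identity to make the first relations exact.

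By the definition of $\cU$, there are bounded $S\times q$ matrix functions $\gamma(x)$ and $\chi(x,y)$ with $u=-\mathrm{div}(f\gamma)/f$ and $U=-\mathrm{div}_x(f\chi)/f$, row by row. They vanish for $x$ outside a compact box $I\subset\Omega$, and $\EE\chi(x,Z)=0$ for all $x$. Put $\dot g(x)=\EE\dot\psi(x,Z)$, which is a version of the Jacobian of $g$. Integration by parts in \eqref{eq:dual} gives
\begin{equation}\label{eq:dual2}
\EE\,\dot g(Z)\gamma(Z)\trans=\Id,\qquad\EE\,\{\dot\psi(Z,Z')-\dot g(Z)\}\chi(Z,Z')\trans=\Id .
\end{equation}

\textbf{Step 2: moving one observation.} Fix a row $i$. For each $r$, write $x=Z_{ir}$. Define $J_r,K_r\in\RR^{SN\times q}$ and $c_r\in\RR^{SN}$ through their $N$ blocks:
\[
\begin{array}{llll}
J_{ri}=1_I(x)\dot g(x), & K_{ri}=\gamma(x), & c_{ri}=u(x),&\\[2pt]
J_{rj}=1_I(x)\{\dot\psi(x,Z_{jr})-\dot g(x)\},\quad & K_{rj}=\chi(x,Z_{jr}),\quad & c_{rj}=U(x,Z_{jr}),\quad& j\ne i .
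\end{array}
\]
Given $x$, the triples with $j\ne i$ are independent and centered. Hence $\EE K_rK_r\trans$ and $\EE c_rc_r\trans$ are block diagonal, with operator norms at most $C$. By \eqref{eq:dual2}, the matrices
\[
A_r=J_rK_r\trans-\Id
\]
are centered. They are also independent over $r$.

For $y=(y_1,\ldots,y_N)\in\RR^{SN}$, let $L_iy$ be the array with entry $y_i+y_j$ at the pair $\{i,j\}$, $j\ne i$, and zero elsewhere. Then $|L_iy|\le\sqrt N|y|$. For almost every $x\in I$, the Jacobian of $\D$ with respect to $x$ is $L_iJ_r$. Suppose that $\omega\in\RR^{SN}$ is square-integrable and does not depend on column $r$. Integration by parts in $x$ gives
\begin{equation}\label{eq:one}
\EE\langle\nabla\varphi(\D),L_iJ_rK_r\trans\omega\rangle=\EE\{\varphi(\D)c_r\trans\omega\}.
\end{equation}
No smoothness of $\omega$ is needed here.

\textbf{Step 3: the main estimate.} We claim that, for $R\in\RR^{SN}$ of pure degree $k$,
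\begin{equation}\label{eq:key}
\Big\|\sum_rA_r\EE_rR\Big\|_2^2\le Cd(N+k)\|R\|_2^2 .
\end{equation}
Write $A_r=A_r'+A_r''$ with $A_r'=\EE(A_r\mid Z_{ir})$. The matrix $A_r'$ is centered and block diagonal, with operator norm at most $C$. By \eqref{eq:hoeff}, $\|\sum_rA_r'\EE_rR\|_2^2\le Cd(k+1)\|R\|_2^2$.

For every fixed $SN\times SN$ matrix $H$, we have
\begin{equation}\label{eq:bessel}
\EE\{\mathrm{tr}(H\trans A_r'')\}^2\le C|H|^2 .
\end{equation}
To see this, expand the trace over the blocks $(j,l)$, and group the terms by the set $\{j,l\}\setminus\{i\}$. The term $(i,i)$ is zero. Given $Z_{ir}$, different groups are orthogonal. Each group has at most three terms, and the term $(j,l)$ has second moment at most $C|H_{jl}|^2$ by Condition (3). This proves \eqref{eq:bessel}. Applying it to each coordinate of $A_r''y$ gives $\EE|A_r''y|^2\le CN|y|^2$ for fixed $y$. Therefore
\[
\sum_r\|A_r''\EE_rR\|_2^2\le CdN\|R\|_2^2 .
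\]

For the cross terms, fix $r\ne r'$, and put $Q=\EE_{r'}(R-\EE_rR)$ and $Q'=\EE_r(R-\EE_{r'}R)$. Both $\EE_rR-Q'$ and $\EE_{r'}R-Q$ equal $\EE_r\EE_{r'}R$. Since $A_r''$ and $A_{r'}''$ are centered,
\[
\EE\,(A_r''\EE_rR)\trans(A_{r'}''\EE_{r'}R)=\EE\,(A_r''Q')\trans(A_{r'}''Q).
\]
Condition on the other $d-2$ columns, and denote the conditional expectation by $\EE^*$. Then $(A_r'',Q)$ and $(A_{r'}'',Q')$ are independent. In scalar indices,
\[
\EE^*(A_r''Q')\trans(A_{r'}''Q)=\sum_{a,b,c}\EE^*\{(A_r'')_{ab}Q_c\}\;\EE^*\{(A_{r'}'')_{ac}Q'_b\}.
\]
By duality, \eqref{eq:bessel} gives $\sum_{a,b}[\EE^*\{(A_r'')_{ab}Q_c\}]^2\le C\,\EE^*Q_c^2$, and similarly for the other factor. By the Cauchy--Schwarz inequality, the cross term is thus at most $C\|R-\EE_rR\|_2\|R-\EE_{r'}R\|_2$. By \eqref{eq:pure}, the sum over $r\ne r'$ is at most $Cdk\|R\|_2^2$. This proves \eqref{eq:key}.

\textbf{Step 4: iteration.} Starting from a fixed vector $R_0=y$, define
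\[
\omega_{r,k}=\frac{\EE_rR_k}{d-k},\qquad R_{k+1}=-\sum_rA_r\omega_{r,k},\qquad\Theta_k=\sum_rc_r\trans\omega_{r,k}.
\]
Then $R_k$ has pure degree $k$, and \eqref{eq:pure} gives
\begin{equation}\label{eq:tele}
\sum_rJ_rK_r\trans\omega_{r,k}=R_k-R_{k+1}.
\end{equation}
By \eqref{eq:key}, there is $C_1\ge1$ with $\|R_{k+1}\|_2^2\le C_1(N+k)d^{-1}\|R_k\|_2^2$ for $k\le d/2$. Assume $d\ge8C_1N$, and put $M=\lfloor d/(8C_1)\rfloor$. Then
\begin{equation}\label{eq:decay}
\|R_k\|_2^2\le C_1(N/d)\,4^{1-k}|y|^2\le4^{-k}|y|^2,\qquad1\le k\le M .
\end{equation}
By \eqref{eq:hoeff}, we also have $\|\Theta_k\|_2^2\le C(k+1)\|R_k\|_2^2/d$. Summing \eqref{eq:one} and using \eqref{eq:tele}, we obtain
\begin{equation}\label{eq:row}
\EE\langle\nabla\varphi(\D),L_i(y-R_M)\rangle=\EE\Big\{\varphi(\D)\sum_{k<M}\Theta_k\Big\}.
\end{equation}

\textbf{Step 5: summing over the rows.} Given $w$, take $\lambda$ from \eqref{eq:cov}. Set $y_i^{(i)}=d\Sigma_1\lambda_{i\cdot}$ and $y_j^{(i)}=\frac d2\Sigma_2\lambda_{ij}$ for $j\ne i$. Then $w=\sum_iL_iy^{(i)}$, and $\sum_i|y^{(i)}|^2\le Cd|w|_d^2$ by \eqref{eq:norm}. Apply Step 4 to row $i$ with $y=y^{(i)}$, and add the identities \eqref{eq:row}. For $k=0$,
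\[
\sum_i\Theta_0^{(i)}-\Lambda_w(\D)=\sum_r\Big\{\sum_i\lambda_{i\cdot}\trans(\Sigma_1u-g)(Z_{ir})+\frac12\sum_{i\ne j}\lambda_{ij}\trans(\Sigma_2U-\tpsi)(Z_{ir},Z_{jr})\Big\}.
\]
By orthogonality, its $L^2$ norm is at most $C_0\varepsilon_0|w|_d$, where $C_0$ depends only on $\Sigma$.

For $k\ge1$, $\Theta_k^{(i)}$ is a linear combination of products $c_{r_0}\trans A_{r_1}\cdots A_{r_k}y^{(i)}$ with distinct $r_0,\ldots,r_k$. When such a product is expanded in blocks, each term involves row $i$ and at most $k+1$ other rows. Each product has mean zero over row $i$, because integrating $c_{r_0}$ in $Z_{ir_0}$ gives zero. We may thus apply \eqref{eq:hoeff} with the \emph{rows} as objects. Together with \eqref{eq:decay}, this gives
\[
\Big\|\sum_i\Theta_k^{(i)}\Big\|_2^2\le C(k+2)^24^{-k}\,\frac Nd\,|w|_d^2 .
\]
Consequently,
\[
\Big\|\sum_i\sum_{k<M}\Theta_k^{(i)}-\Lambda_w(\D)\Big\|_2\le\big(C_0\varepsilon_0+C\sqrt{N/d}\big)|w|_d .
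\]
The remainder satisfies $\sum_i\EE|L_iR_M^{(i)}|\le CN\sqrt d\,2^{-M}|w|_d$. Choose $\varepsilon_0=\varepsilon/(2C_0)$, and then choose $\kappa_\varepsilon$ large. \qed

\section{Proof of Theorem~\ref{thm:shift}}\label{sup:shift}

\textbf{Step 1: very small shifts.} Use the construction of \ref{sup:ibp} with $\varepsilon=1$. We first show that
\begin{equation}\label{eq:fine}
\|\cL(\D+w)-\cL(\D)\|_{\var}\le C(d^5|w|+d^{-1}).
\end{equation}
Fix $i$, and let $J=(J_1,\ldots,J_d)\in\RR^{SN\times qd}$. Let $\Gamma$ and $\mathbf R$ be the random linear maps $y\mapsto(K_r\trans\sum_{k<M}\omega_{r,k})_{r\le d}$ and $y\mapsto R_M$. By \eqref{eq:tele} and \eqref{eq:decay},
\[
J\Gamma=\Id-\mathbf R,\qquad\EE|\Gamma|^2\le CN/d,\qquad\EE|\mathbf R|^2\le SN4^{-M}.
\]
Outside an event of probability at most $Cd^{-2}$, we thus have $|\Gamma|\le d$ and $|\mathbf R|\le1/2$. In that case, $s(J)=\min_{|z|=1}|J\trans z|\ge1/(2d)$.

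Put $\eta(J)=\min\{1,(4d\,s(J)-1)_+\}$ and $\mathcal G(J)=\eta(J)J^+$, where $J^+=J\trans(JJ\trans)^{-1}$ and $\mathcal G=0$ when $\eta=0$. The differential of $J^+$ in the direction $H$ is $-J^+HJ^++(\Id-J^+J)H\trans(JJ\trans)^{-1}$. Hence, in operator norm, $\mathcal G$ is bounded by $4d$ and is $Cd^2$-Lipschitz. For fixed $y$, the vector $v=\mathcal G(J)y$ satisfies $Jv=\eta y$, and its $r$th block vanishes when $Z_{ir}\notin I$. Writing $x_1,\ldots,x_{qd}$ for the scalar coordinates of row $i$, we get
\[
\EE\,\eta\langle\nabla\varphi(\D),L_iy\rangle=\sum_{l=1}^{qd}\EE\Big\{v_l\,\frac{\partial}{\partial x_l}\varphi(\D)\Big\}.
\]
Suppose that $x_l$ belongs to block $r$, and fix all other variables. By Conditions (1) and (3), $v_lf(Z_{ir})$ is a compactly supported function of $x_l$, with variation at most
\[
Cd^2|y|\Big\{N+\sum_{j\ne i}B_I(Z_{jr})\Big\}.
\]
One-dimensional integration by parts therefore bounds the sum over $l$ by $CNd^3|y|\sup|\varphi|$. Apply this bound to $\varphi(\cdot+tL_iy)$ and integrate over $t\in[0,1]$. Removing the factor $\eta$ yields
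\[
\|\cL(\D+L_iy)-\cL(\D)\|_{\var}\le CNd^3|y|+Cd^{-2}.
\]
Every $w$ equals $\sum_iL_iy^{(i)}$ with $y_i^{(i)}=0$ and $y_j^{(i)}=w_{ij}/2$. The triangle inequality now gives \eqref{eq:fine}.

\textbf{Step 2: smoothing.} Let $\Xi$ be an independent standard Gaussian array and $\tau=d^{-7}$. By \eqref{eq:fine},
\begin{equation}\label{eq:noise}
\|\cL(\D+\tau\Xi)-\cL(\D)\|_{\var}\le C/d .
\end{equation}
For measurable $|\varphi|\le1$, the function $\bar\varphi(x)=\EE\varphi(x+\tau\Xi)$ is smooth, with $|\nabla\bar\varphi|\le d^7$. Apply Theorem~\ref{thm:ibp} with $\varepsilon=1$ to $\bar\varphi(\cdot+tw)$, and integrate in $t$. For $\kappa_0$ large, this gives $|\EE\bar\varphi(\D+w)-\EE\bar\varphi(\D)|\le3|w|_d$. Together with \eqref{eq:noise}, this proves \eqref{eq:shift}.

\textbf{Step 3: the likelihood ratio.} Write $\Lambda=\Lambda_w$ and $\sigma=|w|_d=O(1)$, so that $\Lambda(x+tw)=\Lambda(x)+t\sigma^2$. Fix $\zeta\in C_c^1(\RR)$, and put
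\[
\varphi_t(x)=\bar\varphi(x+tw)\,\zeta\big(\Lambda(x+tw)\big)\exp\big\{(1-t)\Lambda(x)-\tfrac12(1-t)^2\sigma^2\big\}.
\]
For $t\in[0,1]$, we have $|\varphi_t|\le C$, $|\nabla\varphi_t|\le Cd^7$, and $\partial_t\varphi_t=\langle\nabla\varphi_t,w\rangle-\Lambda\varphi_t$. Since $\varepsilon$ is arbitrary in Theorem~\ref{thm:ibp}, $\EE\varphi_1(\D)-\EE\varphi_0(\D)\to0$ uniformly in $\varphi$.

At $t=0$ and $t=1$, the factor multiplying $\bar\varphi$ is a bounded Lipschitz function of $\Lambda(\D)$. Evaluating that factor at $\D+\tau\Xi$ instead changes the expectation by $O(\tau|\lambda|)$. By \eqref{eq:noise}, we may then replace $\bar\varphi$ by $\varphi$ at a cost of $O(1/d)$. Taking the supremum over $\varphi$ shows that, for every fixed $L$,
\[
\int_{|\Lambda|\le L}\big|d\cL(\D+w)-e^{\Lambda-\sigma^2/2}\,d\cL(\D)\big|\to0 .
\]
The variable $\Lambda$ has bounded second moment under both laws. Mutual contiguity and the expansion follow. \qed

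\section{Proof of Theorem~\ref{thm:reduce}}\label{sup:reduce}

Let $\epsilon^2\to0$ be the average in \eqref{eq:local}. For a set $A$ of columns, let $\D_A$ and $\D_A^\circ$ be their contributions to $\D$ and $\D^\circ$. Let $\mu_A$ and $\nu_A$ be the laws of these two arrays after centering. Couple the columns independently. The mean squared distance between the two centered arrays is then at most $\sum_{r\in A}t_r^2$. If $|B|\ge\kappa_0N$, condition on this coupling and apply \eqref{eq:shift} with $|B|$ in place of $d$. This gives
\begin{equation}\label{eq:conv}
\|(\mu_A-\nu_A)*\nu_B\|_{\var}\le C\Big(\frac1{|B|}\sum_{r\in A}t_r^2\Big)^{1/2}+\frac C{|B|}.
\end{equation}

Call a column good if $Nh_r^2+t_r^2\le2\epsilon^2$. At least $d/2$ columns are good. Choose integers $L\to\infty$ with $L\epsilon^2\to0$ and $d_0=LN\le d/2$.

Consider first a set $A$ of $d_0$ good columns. By subadditivity of the squared Hellinger distance, the total variation distance between $\D_A$ and $\D_A^\circ$ is at most $\beta=(2L\epsilon^2)^{1/2}\to0$. Let $w=\EE\D_A-\EE\D_A^\circ$ and $\sigma=|w|_{d_0}$. If $\sigma>0$, consider the function $\Lambda_w/\sigma$ formed with these $d_0$ columns. Its value $X$ at $\D_A^\circ$ has mean $0$ and variance $1$. Its value $Y$ at $\D_A$ has mean $\sigma$ and, by the coupling, standard deviation at most $1+C\epsilon\le2$. Under a maximal coupling of $X$ and $Y$,
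\[
\sigma=\EE\{(Y-X)1(X\ne Y)\}\le\sqrt\beta\,(\sigma+3).
\]
Thus $\sigma\to0$. By \eqref{eq:shift}, $\|\mu_A-\nu_A\|_{\var}\le2\beta+3\sigma+C/d_0\to0$, uniformly in $A$.

Let $x_k$ be the maximum of $\|\mu_A-\nu_A\|_{\var}$ over sets of $2^kd_0\le d/2$ good columns. For disjoint $A$ and $B$,
\[
\mu_{A\cup B}-\nu_{A\cup B}=(\mu_A-\nu_A)*(\mu_B-\nu_B)+(\mu_A-\nu_A)*\nu_B+\nu_A*(\mu_B-\nu_B).
\]
By \eqref{eq:conv}, $x_{k+1}\le x_k^2+\eta$, where $\eta=C(\epsilon+1/d_0)\to0$. Once $\max(x_0,\eta)\le1/4$, induction gives $x_k\le2\max(x_0,\eta)$ for all $k$.

Hence there is a set $B$ with $|B|>d/4$ and $\|\mu_B-\nu_B\|_{\var}\to0$. Let $A$ be its complement. Then
\[
\mu_A*\mu_B-\nu_A*\nu_B=\mu_A*(\mu_B-\nu_B)+(\mu_A-\nu_A)*\nu_B .
\]
The first term tends to zero in norm, and the second has norm at most $C(\epsilon+1/d)$ by \eqref{eq:conv}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sup:main}

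\textbf{Step 1: the statistic.} Scalar arrays split orthogonally into three subspaces: the constants, the space $\cE_1$ of arrays $(x_i+x_j)$ with $\sum_ix_i=0$, and the space $\cE_2$ of arrays with zero row sums. The last two have dimensions $n_1=N-1$ and $n_2=N(N-3)/2$.

Let $U_x$ and $U_y$ be the within-sample edge sums. The vector $\mathbf v_{\rm diff}$ is $U_x-U_y$ minus its permutation mean, which is a multiple of $\sum_ia_i\sum_{j\neq i}D_{ij}$ and hence of $V_1$. The vector $\mathbf v_w$ is a multiple of $(n-1)U_x+(m-1)U_y$ minus its permutation mean. Its coefficients depend only on the labels of $i$ and $j$ and have zero row sums, so they are proportional to $b_{ij}$.

By Theorem 2 of \citet{cfz24}, the two vectors are uncorrelated under permutation, and their permutation covariances are constant multiples of the Gram matrices of the $S$ views after projection onto $\cE_1$ and $\cE_2$, respectively. Extend the normalized arrays $(a_i+a_j)$ and $(b_{ij})$ to orthonormal bases of these spaces. Let $Y_{k1},\ldots,Y_{kn_k}\in\RR^S$ be the coordinates of $\D$ in the $k$th basis, divided by $\sqrt{(N-2)d}$ for $k=1$ and by $\sqrt d$ for $k=2$. Then $Y_{k1}=V_k$ and
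\[
\widehat\Sigma_k=n_k^{-1}\sum_{l}Y_{kl}Y_{kl}\trans .
\]
The constant here is identified by taking expectations for an array with independent, identically distributed entries. Put $\widetilde\Sigma_k=n_k^{-1}\sum_{l\ge2}Y_{kl}Y_{kl}\trans$. When these two matrices are invertible, \eqref{eq:TS} becomes
\begin{equation}\label{eq:SM}
T_S=\sum_{k=1}^2\frac{Q_k}{1+Q_k/n_k},\qquad Q_k=V_k\trans\widetilde\Sigma_k^{-1}V_k .
\end{equation}

\textbf{Step 2: the reference array.} For $\D^\circ$, we have
\[
V_1=\frac1{\sqrt d}\sum_r\sum_i\frac{a_ig(Z^\circ_{ir})}{\sqrt{N_0}}+o_P(1),\qquad
V_2=\frac1{\sqrt d}\sum_r\sum_{i<j}\frac{b_{ij}\tpsi(Z^\circ_{ir},Z^\circ_{jr})}{|b|}.
\]
The summands in $r$ are independent, with joint covariance $\Sigma$. If $g$ and $\tpsi$ are bounded, their fourth moments are bounded in $N$, since only terms in which every index is repeated contribute. Lyapunov's theorem then applies. In general, approximate $g$ and $\tpsi$ in $L^2$ by bounded functions that are centered in each argument. The resulting error in $\V$ is small in $L^2$, uniformly in $N$ and $d$. Thus $\V\to N(0,\Sigma)$.

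Next write $D^\circ_{ij}=d\mu+\bar g_i+\bar g_j+E_{ij}$, with $\bar g_i=\sum_rg(Z^\circ_{ir})$ and $E_{ij}=\sum_r\tpsi(Z^\circ_{ir},Z^\circ_{jr})$. The $E_{ij}$ are uncorrelated, so the projection of $E$ onto $\cE_2^\perp$ has mean squared norm $O(Nd)$. Hence, up to $o_P(1)$, $\widehat\Sigma_1$ is the sample covariance of the $\bar g_i/\sqrt d$, and $\widehat\Sigma_2$ is the average of the $E_{ij}E_{ij}\trans/d$. The variables $|\bar g_1|^2/d$ and $|E_{12}|^2/d$ are uniformly integrable in $d$, by the central limit theorem and the constancy of their means. Truncation and Chebyshev's inequality give $\widehat\Sigma_k\to\Sigma_k$ in probability. Therefore $\widetilde\Sigma_k\to\Sigma_k$ as well.

\textbf{Step 3: local hypotheses.} By Theorem~\ref{thm:reduce}, $P_0$ and $P_1$ are within $o(1)$ in total variation of $\cL(\D^\circ+w_0)$ and $\cL(\D^\circ+w_0+w)$. Here $w_0$ is a constant array, which affects neither $\V$ nor $T_S$. Since $Z_{ir}$ has conditional law $M_r+a_i\Delta_r$, the definition \eqref{eq:theta} gives
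\[
w_{ij}=\sqrt{d/N_0}\,(a_i+a_j)\theta_1+(\sqrt{2d}/N_0)\,a_ia_j\theta_2 .
\]
Let $w^*$ be obtained by replacing $a_ia_j$ with $b_{ij}$. Since $|b_{ij}-a_ia_j|\le C/N$, we have $|w-w^*|_d\le C|\theta|/N$. The shift by $w$ thus moves $\V$ by $\theta+o(|\theta|)$. It leaves $\widetilde\Sigma_1$ and $\widetilde\Sigma_2$ unchanged, because each view of $w$ is a combination of $1$, $(a_i+a_j)$ and $(b_{ij})$. The null limits and part (iii) now follow from \eqref{eq:SM} and Step 2.

By \eqref{eq:cov}, the covariance operator acts as $d\{(N-2)\Sigma_1+\Sigma_2\}$ on $\cE_1$ and as $d\Sigma_2$ on $\cE_2$. Hence
\[
\Lambda_{w^*}=\theta_1\trans\Big(\Sigma_1+\frac{\Sigma_2}{N-2}\Big)^{-1}V_1+\frac{\sqrt2\,|b|}{N_0}\,\theta_2\trans\Sigma_2^{-1}V_2 .
\]
For bounded $\theta$, it follows that $\Lambda_w-\theta\trans\Sigma^{-1}\V\to0$ in $L^2$ at $\D^\circ$, and that $|w|_d^2=\rho_N^2+o(1)$. Theorem~\ref{thm:shift} gives contiguity and \eqref{eq:LAN}. Both properties are preserved under changes of $o(1)$ in total variation.

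By contiguity and \eqref{eq:LAN}, the distance between $P_1$ and the measure with density $\min\{L,\exp(\theta\trans\Sigma^{-1}\V-\rho_N^2/2)\}$ relative to $P_0$ tends to zero as $N\to\infty$ and then $L\to\infty$. This density is a function of $\V$, which completes (i). Part (ii) follows from \eqref{eq:LAN}, the normal limit of $\V$ and the Neyman--Pearson lemma. \qed

\section{Proofs of Lemma~\ref{lem:local} and the Corollaries}

\textbf{Proof of Lemma~\ref{lem:local}.} Fix a column and omit $r$. Let $\pi_i=\EE(\xi\mid Z_1,\ldots,Z_i)$, with $\pi_0=0$. Given the earlier entries, $Z_i$ has law $(1+u_i)F$, where $u_i=e_i(\delta u+\delta'\pi_{i-1}v)$. Bayes' formula gives
\[
\pi_i-\pi_{i-1}=\frac{(1-\pi_{i-1}^2)\,e_i\delta'v(Z_i)}{1+u_i(Z_i)} .
\]
Thus $(\pi_i)$ is a martingale with increments at most $C|\delta'|$, and $\EE\pi_i^2\le CN\delta'^2$. The squared Hellinger distance is at most the Kullback--Leibler divergence. The chain rule therefore gives $h^2\le\sum_i\EE\int u_i^2\,dF\le CN(\delta^2+N\delta'^4)$.

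Write $u_i=-\mathrm{div}(\phi_i)/f$, where $\phi_i$ is the corresponding combination of two fixed vector fields supported in a compact box $I$. The densities $(1+tu_i)f$, $0\le t\le1$, solve the continuity equation for the Lipschitz velocity field $\phi_i/\{(1+tu_i)f\}$. As in \citet{moser65}, its flow at time one maps $F$ to $(1+u_i)F$. Obtain $Z_i$ by applying this flow to $Z_i^\circ$, successively in $i$. Then $Z_i=Z_i^\circ$ unless both lie in $I$, and $|Z_i-Z_i^\circ|\le C(|\delta|+|\delta'\pi_{i-1}|)$. For $i<j$,
\[
|\psi(Z_i,Z_j)-\psi(Z_i^\circ,Z_j^\circ)|\le B_I(Z_i)|Z_j-Z_j^\circ|+B_I(Z_j^\circ)|Z_i-Z_i^\circ| .
\]
The two factors in the last term are independent. For the first term, use the bound $\EE(\pi_{j-1}^2\mid Z_1,\ldots,Z_i)\le2\pi_{i-1}^2+CN\delta'^2$ and the fact that the conditional density of $Z_i$ is at most $2f$. Both terms have second moment at most $C(\delta^2+N\delta'^4)$. Hence $Nh^2+t^2\le C(N^2\delta^2+N^3\delta'^4)$. \qed

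\medskip
\textbf{Proof of Corollary~\ref{cor:pitman}.} For (i), suppose first that $F_{(t)}=(1+tu)F$ with $u\in\cU$. Since $N^2t^2=O(N/d)$, Lemma~\ref{lem:local} shows that the alternative and its pooled null are local. By \eqref{eq:theta}, $\theta_1\to-c\,\EE g(Z)u(Z)$ and $\theta_2=O(d^{-1/2})$. Thus $\rho=c\|\Pi_1u\|_2$, and Theorem~\ref{thm:main} applies.

For a general family and any $u'\in\cU$, the Hellinger distance between $F_{(t)}$ and $(1+tu')F$ is $t\|u-u'\|_2/2+o(t)$. The corresponding full samples are therefore within $C\|u-u'\|_2+o(1)$ in total variation. Letting $u'\to u$ gives the power bound and the limits of $T_S$ and $\V$. The limit of $\V$ shows that the bound is attained.

For (ii), the pooled null is the reference array, and $N^3\delta'^4=O(N/d)$. Here $\theta_1=0$ and $\theta_2=c\,\EE\{\tpsi(Z,Z')v(Z)v(Z')\}$. Apply Lemma~\ref{lem:local} and Theorem~\ref{thm:main}. \qed

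\medskip
\textbf{Proof of Corollary~\ref{cor:moment}.} Let $g_s$ be the component of $g$ for the $s$th view. Its derivative is $sx^{s-1}\{2F(x)-1\}$, for every $s$ in case (i) and for odd $s$ in case (ii). Suppose that $u\in L_0^2(F)$ is orthogonal to all $g_s$, and put $H(x)=\int_x^\infty u\,dF$. By the Cauchy--Schwarz inequality, $H$ decays exponentially, and $\EE g_s(Z)u(Z)=\int g_s'H\,dx$.

In case (i), all moments of $(2F-1)H$ vanish. Its Fourier transform is analytic in a strip, so $H=0$ and $u=0$. In case (ii), every $g_s$ is even, which proves the claim for odd $u$. If $u$ is even, then $(2F-1)H$ is even and its even moments vanish, so again $u=0$. \qed

\medskip
\textbf{Values in Table~\ref{tab:example}.} Let $H_k$ be the Hermite polynomials, with $\EE H_k^2=k!$. For the $\ell_2$ and $\ell_4$ views, $g$ equals $H_2$ and $H_4+12H_2$, respectively. For the $\ell_1$ view, $g$ is even and $g''=2f$. Hence $\EE gH_2=\pi^{-1/2}$ and $\EE gH_4=-(4\pi)^{-1/2}$, while $\Sigma_1=\frac13+(2\sqrt3-4)/\pi$. The kurtosis efficiency is therefore $1/(96\pi\Sigma_1)\approx0.020$ for $\ell_1$ alone, and $1/(96\pi\Sigma_1-48)\approx0.922$ for $\ell_1$ and $\ell_2$ together. The other entries follow in the same way.

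\section{Proof of Theorem~\ref{thm:boundary}}

The pooled null is the reference array, $\theta_1=0$, and $|\theta_2|$ is of exact order $N\sqrt d\,\delta^2$. If $N=o(d)$ and $\delta=o(\delta_*)$, the alternative is local by Lemma~\ref{lem:local}, and $\rho_N\to0$. Theorem~\ref{thm:main}(i) then gives $\|P_1-P_0\|_{\var}\to0$. For the second claim, we use two statistics.

Put $\delta_1=N^{-1/2}d^{-1/4}$. Under $P_0$, $V_2$ has mean zero and bounded variance. Under $P_1$, its mean has norm of exact order $(\delta/\delta_1)^2$. Also $\EE\tpsi(x,Z_{jr})=a_j\delta\,\EE\{\tpsi(x,Z)u(Z)\}$, so the first-order Hoeffding components of $V_2$ have total variance $O(N\delta^2)$. The second-order components have total variance $O(1)$. Since $N\delta^2\le(\delta/\delta_1)^2$, Chebyshev's inequality gives a test whose two errors sum to at most $C(\delta_1/\delta)^2$.

Next, let $Q$ be the average of
\[
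\frac1{4d}\,|D_{ij}-D_{jk}+D_{kl}-D_{li}|^2
\]
over distinct $i,j,k,l\le m$. The alternating sum is a sum of $d$ independent vectors, each centered given any one of the four rows. The kernel of this U-statistic thus has bounded second moment. Its conditional mean given one row is an average of $d$ independent terms, and so has variance $O(1/d)$. Hoeffding's variance formula gives
\[
\Var\,Q=O\{(md)^{-1}+m^{-2}\}=O(N^{-2})
\]
under both hypotheses, because $N=O(d)$.

The alternating sum is unchanged when $\psi$ is replaced by $\tpsi$. If the blocks have law $(1+tu)F$, expanding the product of the four densities therefore gives
\[
\EE Q=\mathrm{tr}\,\Sigma_2+2t\,\EE\{|\tpsi(Z,Z')|^2u(Z)\}+O(t^2).
\]
Here $t=0$ under $P_0$ and $t=n\delta/N$ under $P_1$. Chebyshev's inequality gives a test whose two errors sum to at most $C(N\delta)^{-2}$. The better of the two tests proves the claim. \qed

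\end{document}
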